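# The Probability Hierarchy of Limit Identification up to "Small" Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probabilistic limit identification of total recursive functions when the final program may fail on a set of measure zero. Vīksna studied this model and asked for its hierarchy of success probabilities below $1/2$. We determine the hierarchy on the whole interval $(0,1]$ for every measure whose null sets are given by an effective summation method or, more generally, by an effective sequence of submeasures.

If all null sets are finite, the thresholds are the classical $1,1/2,1/3,\ldots$. If there is an infinite null set, then all probabilities above $2/3$ are equivalent, and *every real number* $p\le 2/3$ is a threshold: some set of functions is identifiable with probability $p$ and with no larger probability. The latter holds in particular for ordinary, logarithmic and uniform density. It replaces the sequence $1,2/3,3/5,4/7,\ldots$, which had been claimed to contain all thresholds above $1/2$. For the same measures we also determine the hierarchy of finite identification, and show that no finite team can replace a success probability smaller than $1/2$.

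## Introduction

The power of a probabilistic inductive inference machine depends on the probability with which it must succeed. For identification in the limit, Pitt [10] showed that the power changes exactly at $1,1/2,1/3,\ldots$. Allowing finitely many errors in the final program, as in [4], leaves this picture unchanged (see [10, 11, 13]). For finite identification, Freivalds [8] found the thresholds $1,2/3,3/5,\ldots$ above $1/2$. Ambainis [2] proved that the hierarchy of its Popperian variant is well-ordered in decreasing order, with order type $\varepsilon_0$. A survey is given in [1].

Infinite error sets of small density were introduced by Royer [12] and by Smith and Velauthapillai [14], and were considered for probabilistic machines in [16]. General notions of tolerated error have recently been compared for deterministic learners of languages in [5].

The closest work to ours is that of Vīksna [17], where the errors must form a null set of a finitely additive, shift invariant measure. He showed that a success probability above $2/3$ can always be raised to $1$. His main result states that a computable measure has either Pitt's hierarchy or, above $1/2$, that of Freivalds, the second case occurring when there are sets of arbitrarily small positive measure. He left open the probabilities in $(0,1/2]$ and suggested the study of finite identification up to null sets.

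In this paper we solve both problems for a wide class of measures, which includes the usual densities. We call a measure *regular* if its null sets are the sets on which an effective sequence of submeasures tends to zero. We show that a regular measure either has only finite null sets, and then has Pitt's hierarchy, or satisfies

$$EX^{\mu0}_p=EX^{\mu0}_q\iff p=q\ \text{ or }\ p,q>2/3 .$$

No measure can have a finer hierarchy than this one. We obtain it also for uniform density and for many measures that are not computable.

The result changes the picture above $1/2$ as well. The proofs in [17] are written out only for the first threshold, and the assertion that there are no thresholds between $2/3,3/5,4/7,\ldots$ turns out to be false. We also show by two examples that the existence of sets of small positive measure does not determine the hierarchy of a computable measure. This is why our hypothesis is formulated in terms of null sets.

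Our constructions use locking sequences [3], self-describing functions [4], and Vīksna's idea of moving each interrupted attempt at diagonalization to a smaller set. The new ingredient is a priority construction which either defeats a given machine or extracts from it a fractional colouring of a Kneser graph. The Erdős–Ko–Rado theorem then bounds the success probability of the machine.

## Basic Definitions and Notation

We mostly keep the notation of [17]. By $\mathbf N$, $\mathcal R$ and $\mathcal P$ we denote the natural numbers, the total recursive functions and the partial recursive functions. We fix a Gödel numbering $\varphi$ and a computable pairing $\langle\cdot,\cdot\rangle$. A *string* $\sigma$ is a finite sequence of natural numbers, $|\sigma|$ is its length, and $f[t]$ is the string $f(0),\ldots,f(t)$. "Almost all" means all but finitely many.

**Definition 1** ([17])**.** A *measure* is a finitely additive function $\mu:S\to[0,1]$ on an algebra $S$ of subsets of $\mathbf N$, such that $\mu(\mathbf N)=1$, and $X+c\in S$ and $\mu(X+c)=\mu(X)$ for all $X\in S$, $c\in\mathbf N$. A set is *null* if it is contained in a set of measure zero.$\diamond$

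The null sets are closed under subsets, finite unions and shifts $X\mapsto X+c$. They include the finite sets and do not include $\mathbf N$. Conversely, any family with these properties is the family of null sets of a measure: give its members measure $0$ and their complements measure $1$. We may therefore specify a measure by its null sets.

The *error set* of $\psi\in\mathcal P$ for $f\in\mathcal R$ consists of the $x$ at which $\psi(x)$ is undefined or differs from $f(x)$. We call $\psi$, and each index of $\psi$, *correct* for $f$ if this set is null.

A probabilistic machine $M$ uses a sequence $\omega\in\Omega=\{0,1\}^{\mathbf N}$ of fair coin tosses. Its hypothesis after reading $\sigma$ is $M^\omega(\sigma)$. By delaying hypotheses we may assume that $M^\omega(\sigma)$ is always defined and that the number of tosses used is bounded by a recursive function of $\sigma$. This modification is effective and does not change limits. All events kept in our constructions depend on finitely many tosses, so they are finite objects with computable rational probabilities.

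**Definition 2** ([17])**.** Let $G(M,f)$ be the set of $\omega$ for which the sequence $M^\omega(f[t])$ converges to an index correct for $f$. A set $A\subseteq\mathcal R$ belongs to $EX_p^{\mu0}$ if there is a machine $M$ with $\Pr G(M,f)\ge p$ for all $f\in A$. The deterministic version is denoted by $EX^{\mu0}$. The classes $FIN_p^{\mu0}$ and $FIN^{\mu0}$ are defined in the same way for machines which output at most one hypothesis.$\diamond$

If a string or a total function $\tau$ extends $\sigma$, then $Ch(\sigma,\tau)$ is the event that $M^\omega(\tau')\ne M^\omega(\sigma)$ for some initial segment $\tau'$ of $\tau$ extending $\sigma$. We will often use the following case of Fatou's lemma.

**(F)** If each event of an infinite sequence has probability at most $c$, then the set of $\omega$ lying in almost all of them has probability at most $c$.

In [17] a measure is called *computable* if some machine, reading the characteristic sequence of $X$, outputs numbers which converge to $\mu(X)$ if $X\in S$ and diverge otherwise. Nothing is required there of the individual approximations. We require them to be submeasures, but we use them only to recognize null sets.

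**Definition 3.** A measure is *regular* if there are functions $\nu_0,\nu_1,\ldots$ from the subsets of $\mathbf N$ to the nonnegative rationals such that:

1. each $\nu_n$ is monotone and subadditive, and $\nu_n(\emptyset)=0$;
2. for some $d\in\mathcal R$ we have $\nu_n(X)=\nu_n(X\cap[0,d(n)))$, and this value is computable from $n$ and the finite set $X\cap[0,d(n))$;
3. from $x$ and a rational $\varepsilon>0$ one can compute $n_0$ such that $\nu_n(\{x\})\le\varepsilon$ for all $n\ge n_0$;
4. $X$ is null if and only if $\lim_n\nu_n(X)=0$.$\diamond$

This is an effective analogue of the generalized density ideals of set theory (see [7]). Here are some examples.

1. If $\nu_n$ is the unit mass at $n$, the null sets are the finite sets.
2. If $\nu_n(X)=|X\cap[0,n]|/(n+1)$, they are the sets of density zero.
3. If $\nu_n$ is the probability distribution on $[0,n]$ with weights proportional to $1/(x+1)$, they are the sets of logarithmic density zero.
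4. More generally, the $\nu_n$ may be the rows of a nonnegative regular summation matrix, provided that the rows are computable finite lists of rationals, the columns tend to zero effectively, and the resulting null sets are closed under shifts.

Our diagonalization needs only the following property, which does not require the measure itself to be computable in any sense.

**Definition 4.** A *block system* consists of a computable sequence of nonempty finite sets $B_0,B_1,\ldots$ (*blocks*) with $\max B_t<\min B_{t+1}$, and a decidable relation "$F$ is a *large* subset of $B_t$", which is preserved when $F$ is enlarged inside $B_t$. The *rank* of $B_t$ is the exponent of $2$ in $t+1$. By $D_k$ we denote the union of all blocks of rank at least $k$.

A measure is *graded* if it has a block system such that:

- **(G1)** if $F_k$ is a finite subset of $D_k$ for each $k$, then $\bigcup_kF_k$ is null;
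- **(G2)** if $E$ is null and $k\in\mathbf N$, then for almost all blocks $B$ of rank $k$ the set $B-E$ is large and the set $B\cap E$ is not large.$\diamond$

There are infinitely many blocks of each rank, and the sets $D_0\supseteq D_1\supseteq\cdots$ are uniformly recursive. Similar arrays of finite sets appear, without effectiveness, in Solecki's analysis of analytic P-ideals [15].

## Measures with Infinite Small Sets

We begin with the main examples of graded measures. A set $X$ has *uniform density zero* if $\sup_a|X\cap[a,a+n)|/n\to0$.

**Proposition 5.** *Let $\mu$ be a measure such that every set of uniform density zero is null and every null set has density zero. Then $\mu$ is graded.*$\diamond$

*Proof.* Let $B_t$ consist of the multiples of $2^k$ in $[4^t,2\cdot4^t)$, where $k$ is the exponent of $2$ in $t+1$. Then $|B_t|=4^t/2^k$. Call $F\subseteq B_t$ large if $|F|>|B_t|/2$.

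For each $k$, almost all elements of a union as in (G1) are multiples of $2^k$. Hence that union has uniform density zero. If $E$ has density zero, then $|E\cap B_t|=o(4^t)$, which gives (G2).$\diamond$

For a regular measure a single infinite null set suffices. This is where shift invariance is used.

**Proposition 6.** *Every regular measure with an infinite null set is graded.*$\diamond$

*Proof.* Put $\|X\|=\sup_n\nu_n(X)$ and $w(x)=\|\{x\}\|$. The function $\|\cdot\|$ is monotone and subadditive. By conditions 1–3 of Definition 3, the relation $\|F\|>\varepsilon$ is decidable for finite $F$ and rational $\varepsilon>0$. By conditions 2 and 4,

$$\lim_{a\to\infty}\|E-[0,a)\|=0\quad\text{for every null set }E.\tag{1}$$

As there is an infinite null set, $\liminf_x w(x)=0$.

We will choose a rational $c>0$, put $\varepsilon_k=c2^{-k}$, and define a decidable family of *candidates of rank $k$*. These will be nonempty finite sets $B$ with $\|B\|\le\varepsilon_k$, and for each $k$ there will be candidates with arbitrarily large minimum.

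*Case 1: $w(x)\to0$.* Since $\mathbf N$ is not null, we can choose $c<\limsup_n\nu_n(\mathbf N)$. Finite sets are null, so for every $a$ there is $b$ with $\|[a,b]\|>c$. The candidates of rank $k$ are the finite sets $B$ with $\varepsilon_k/2<\|B\|\le\varepsilon_k$. If $w(x)\le\varepsilon_k/2$ for all $x\ge a$, then the shortest interval $[a,b]$ with $\|[a,b]\|>\varepsilon_k/2$ is a candidate.

Call a subset $F$ of a candidate of rank $k$ large if $\|F\|>\varepsilon_k/4$. If $E$ is null and $\min B$ is sufficiently large, then $\|B\cap E\|\le\varepsilon_k/4$ by (1). Thus $B\cap E$ is not large, and by subadditivity $B-E$ is large.

*Case 2: $w(x)\not\to0$.* Choose $c$ so that $w(x)>c$ infinitely often. The candidates of rank $k$ are the singletons $\{x\}$ with

$$w(x)\le\varepsilon_k<w(x+1).$$

There are infinitely many of them, because $w$ is infinitely often below $\varepsilon_k$ and infinitely often above it. Call a subset of a candidate large if it is nonempty. If $E$ is null, then so is $E+1$. By (1), $w(x+1)\le\varepsilon_k$ for almost all $x\in E$. Hence $E$ meets only finitely many candidates of rank $k$.

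In both cases (G2) holds for any block system made of candidates of the appropriate ranks. To obtain (G1) we choose the blocks far apart. Given $B_0,\ldots,B_{t-1}$, compute a number $n_t$, larger than the previous ones, such that

$$\nu_n(B_0\cup\dots\cup B_{t-1})\le2^{-t}\quad\text{for all }n\ge n_t.$$

Then search for a candidate $B_t$ of the required rank which lies above the earlier blocks and above $d(n)$ for all $n<n_t$.

Let $X$ be a union as in (G1). It meets only finitely many blocks of each rank, so $\|X\cap B_t\|\to0$. For $n_t\le n<n_{t+1}$ the blocks after $B_t$ do not affect $\nu_n$, and therefore $\nu_n(X)\le2^{-t}+\|X\cap B_t\|$. Thus $X$ is null.$\diamond$

## Diagonalization up to Small Sets

In this section we fix a graded measure and its block system. A string or a total function $\tau$ is a *$k$-extension* of $\sigma$ if it extends $\sigma$ and all its new nonzero values occur at arguments in $D_k$. The extension is *binary* if all new values are $0$ or $1$.

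The next lemma is the main construction. We build $n$ programs, and for each of the given sets $C_j\subseteq\{1,\ldots,n\}$ a separate procedure tries to defeat $M$ on a function for which the programs in $C_j$ are correct. It keeps an event $T_j$ consisting of coin sequences that it has not yet defeated. If it gets stuck, then the hypotheses belonging to $T_j$ mostly refuse to give the value $0$ where the programs in $C_j$ are undefined. They are then wrong for any later procedure whose set is disjoint from $C_j$.

**Lemma 7.** *From a machine $M$, a string $\sigma$, a number $k$, nonempty sets $C_1,\ldots,C_r\subseteq\{1,\ldots,n\}$ and rationals $\theta,\eta>0$ one can compute indices of functions $\psi_1,\ldots,\psi_n\in\mathcal P$, which take nonzero values only on $D_k$, such that at least one of the following holds.*

**(A)** *There are $j$ and a binary $k$-extension $f\in\mathcal R$ of $\sigma$ such that $\psi_a$ is correct for $f$ for all $a\in C_j$, and $\Pr G(M,f)\le\theta+2r\eta$.*

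**(B)** *There are events $T_1,\ldots,T_r$, each of probability greater than $\theta$, such that $T_i\cap T_j=\emptyset$ whenever $C_i\cap C_j=\emptyset$. Each $T_j$ is a Boolean combination of events of the form $\{\omega\mid M^\omega(\tau)=h\}$.*$\diamond$

*Proof.* For a string $\tau$ and a block $B$, let $Z(\tau,B)$ be the event that

$$\{x\in B\mid\varphi_{M^\omega(\tau)}(x)=0\}$$

is large. Define $Z_s(\tau,B)$ in the same way, counting only computations which halt within $s$ steps. Then $Z_s(\tau,B)\subseteq Z(\tau,B)$. Equality holds for all sufficiently large $s$, since $M^\omega(\tau)$ takes only finitely many values.

We use procedures $P_1,\ldots,P_r$. Procedure $P_j$ keeps a string $\sigma_j$, a number $b_j$ and an event $T_j$. We also use the constants $\sigma_0=\sigma$ and $b_0=k$.

<u>*Step* 0.</u> Put $\sigma_j=\sigma$, $b_j=k$ and $T_j=\emptyset$ for $j=1,\ldots,r$. All $\psi_a$ are undefined.

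<u>*Step* $s$, $s>0$.</u> Procedure $P_j$ is *ready* if one of the following conditions holds.

- **(a)** $\Pr T_j\le\theta$.
- **(b)** There is a binary $b_j$-extension $\tau$ of $\sigma_j$, with code at most $s$, such that $\Pr(T_j\cap Ch(\sigma_j,\tau))>\eta$.
- **(c)** Among $B_0,\ldots,B_s$ there is a block $B$ of rank $b_{j-1}$ such that $\min B\ge|\sigma_j|$, no $\psi_a$ with $a\in C_j$ has yet been defined anywhere on $B$, and $\Pr(T_j\cap Z_s(\sigma_j,B))>\eta$.

If no procedure is ready, go to the next step. Otherwise the ready procedure $P_j$ with the least $j$ *acts*. It takes the first condition that holds, with the first witness, and does the following.

- In case (a) it puts $T_j=\Omega-\bigcup\{T_i\mid 1\le i<j,\ C_i\cap C_j=\emptyset\}$.
- In case (b) it removes $Ch(\sigma_j,\tau)$ from $T_j$ and then replaces $\sigma_j$ by $\tau$.
- In case (c) it removes $Z_s(\sigma_j,B)$ from $T_j$. It then defines $\psi_a(x)=1$ for $a\in C_j$ and $x\in B$, and extends $\sigma_j$ through $\max B$ by ones on $B$ and zeros elsewhere.

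In every case it completes the action as follows.

1. For each $i$ with $1\le i<j$ it *reserves for $P_i$* a block of rank $b_{i-1}$, lying above $|\sigma_j|$ and above all arguments at which any $\psi_a$ has been defined.
2. It appends zeros to $\sigma_j$, at least one, until the domain of $\sigma_j$ contains these blocks.
3. It defines $\psi_a(x)=0$ for all $a\in C_j$ and all $x$ with $|\sigma_{j-1}|\le x<|\sigma_j|$ at which $\psi_a$ is still undefined.
4. It increases $b_j$ by $1$. Then for all $l>j$ it puts $\sigma_l=\sigma_j$, $b_l=b_j$ and $T_l=\emptyset$.

<u>*End.*</u>

Each step is effective and defines finitely many values, and no value of a $\psi_a$ is ever redefined. The following properties hold throughout, by induction on the steps.

- We have $b_0\le b_1\le\dots\le b_r$, and $\sigma_j$ is a binary $b_{j-1}$-extension of $\sigma_{j-1}$.
- $P_j$ defines $\psi_a(x)$ only for $a\in C_j$ and $x\ge|\sigma_{j-1}|$. It gives these functions the value $1$ only on blocks of rank $b_{j-1}$, and otherwise the value $0$.
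- If $i<j$ and $C_i\cap C_j=\emptyset$, then $T_i\cap T_j=\emptyset$.

In particular the $\psi_a$ take nonzero values only on $D_k$. The events $T_j$ always have the form required in (B). If there are only finitely many actions, then condition (a) eventually fails for every $j$, and the final events satisfy (B).

Otherwise, let $P_j$ be the first procedure that acts infinitely often. Let $s_0$ be the last step at which an earlier procedure acts, or $0$ if there is no such step. After step $s_0$, no $P_i$ with $i<j$ is ever ready, and $\sigma_i,b_i,T_i$ are constant. Below these symbols denote the final values.

After step $s_0$ the strings $\sigma_j$ increase to a function $f\in\mathcal R$. It is a binary $b_i$-extension of $\sigma_i$ for every $i<j$, including $i=0$. We prove (A) for this function. Put

$$G=G(M,f),\qquad W=\bigcup\{T_i\mid1\le i<j,\ C_i\cap C_j=\emptyset\}.$$

*Claim 1. If $a\in C_j$, then $\psi_a$ is correct for $f$.*

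For $x\ge|\sigma_{j-1}|$ both $\psi_a(x)$ and $f(x)$ are defined and belong to $\{0,1\}$. They agree on the blocks used by $P_j$ in case (c) after step $s_0$. Any other disagreement at such an $x$ involves a value $1$ which was

- written by step $s_0$, or
- put into $\sigma_j$ by a later action (b) of $P_j$, or
- put into $\psi_a$ by a later action (c) of some $P_l$ with $l>j$.

The first possibility concerns finitely many $x$. In the other two we have $x\in D_v$, where $v$ is the value of $b_j$ at that moment. After step $s_0$ the number $b_j$ increases to infinity, so each $v$ accounts for only finitely many $x$. By (G1) the error set is null.

*Claim 2. $\Pr(G-W)\le\theta$.*

Each action (b) or (c) of $P_j$ lowers $\Pr T_j$ by more than $\eta$. Hence $P_j$ performs infinitely many actions (a). After step $s_0$ each of them sets $T_j=\Omega-W$.

Let $\omega\in G$, let $h$ be the final hypothesis of $M^\omega$ on $f$, and let $E$ be the error set of $\varphi_h$. Since $M^\omega$ converges, only finitely many actions (b) remove $\omega$ from $T_j$.

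Suppose that an action (c) removes $\omega$ when $\sigma_j$ is already past the point of convergence. Then $\varphi_h$ is $0$ on a large subset of the block $B$ used, whereas $f$ is $1$ on $B$. So $B\cap E$ is large. The blocks used are distinct and have the fixed rank $b_{j-1}$, so by (G2) this too happens only finitely often.

Consequently every $\omega\in G-W$ belongs to $T_j$ immediately before almost all actions (a) of $P_j$. At those moments $\Pr T_j\le\theta$, and the claim follows from (F).

*Claim 3. If $1\le i<j$ and $C_i\cap C_j=\emptyset$, then $\Pr(G\cap T_i)\le2\eta$.*

The function $f$ is a binary $b_i$-extension of $\sigma_i$, and condition (b) never holds for $P_i$ after step $s_0$. Taking the increasing union over the initial segments of $f$, we get

$$\Pr(T_i\cap Ch(\sigma_i,f))\le\eta.\tag{2}$$

Let $B$ be one of the infinitely many blocks which $P_j$ reserves for $P_i$ after step $s_0$. It has rank $b_{i-1}$, it lies above $|\sigma_i|$, and $f$ is $0$ on it.

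The functions $\psi_a$ with $a\in C_i$ remain undefined on $B$ forever. Indeed, they are undefined there when $B$ is reserved. The procedures before $P_j$ no longer act. Procedure $P_j$ does not touch these functions, because $C_i\cap C_j=\emptyset$. From then on the procedures after $P_j$ write only at arguments $x\ge|\sigma_j|>\max B$.

Since condition (c) never holds for $P_i$ after step $s_0$, it follows that

$$\Pr(T_i\cap Z(\sigma_i,B))\le\eta.\tag{3}$$

Now let $\omega\in(G\cap T_i)-Ch(\sigma_i,f)$. Then $M^\omega(\sigma_i)$ is correct for $f$. By (G2), $\omega\in Z(\sigma_i,B)$ for almost all of these reserved blocks $B$. By (3) and (F), the set of such $\omega$ has probability at most $\eta$. Together with (2) this proves the claim.

Claims 2 and 3 give $\Pr G\le\theta+2r\eta$. With Claim 1 this proves (A).$\diamond$

To exclude alternative (B) we use the Erdős–Ko–Rado theorem [6]: if $1\le m\le n/2$, then a family of pairwise intersecting $m$-element subsets of $\{1,\ldots,n\}$ has at most $\binom{n-1}{m-1}=\frac mn\binom nm$ members.

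**Lemma 8.** *From $M$, $\sigma$, $k$, numbers $m,n$ with $1\le m\le n/2$, and a rational $\varepsilon>0$ one can compute indices of functions $\psi_1,\ldots,\psi_n\in\mathcal P$, which take nonzero values only on $D_k$, with the following property. There is a binary $k$-extension $f\in\mathcal R$ of $\sigma$ such that at least $m$ of the $\psi_a$ are correct for $f$, and $\Pr G(M,f)\le m/n+\varepsilon$.*$\diamond$

*Proof.* Apply Lemma 7 to the list of all $r=\binom nm$ subsets of size $m$, with $\theta=m/n$ and $\eta=\varepsilon/(2r)$. Suppose that (B) holds. For each $\omega$, the sets $C_j$ with $\omega\in T_j$ pairwise intersect, so there are at most $r\theta$ of them. Integration gives $\sum_j\Pr T_j\le r\theta$. This is impossible, since each term exceeds $\theta$. Thus (A) holds.$\diamond$

## Probability Hierarchies for Identification up to Small Sets

First we record the collapse that holds for every measure. It is the case $n=1$ of Theorem 13 of [17]. Since we will contradict the other cases of that theorem, we include a proof.

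**Theorem 9** (Vīksna)**.** *For every measure $\mu$ and every $p>2/3$ we have $EX_p^{\mu0}=EX^{\mu0}$.*$\diamond$

*Proof.* Let $\Pr G(M,f)\ge p$. For $t\le s$ put $K_{t,s}=\Omega-Ch(f[t],f[s])$, and let $K_t=\bigcap_{s\ge t}K_{t,s}$. The events $K_t$ increase with $t$, and their union contains $G(M,f)$.

On input $f[s]$ the deterministic machine finds the least $t\le s$ with $\Pr K_{t,s}\ge2/3$. It forms the family $\mathcal F_s$ of those sets $H$ of possible values of $M^\omega(f[t])$ for which

$$\Pr\{\omega\in K_{t,s}\mid M^\omega(f[t])\in H\}\ge1/3 .$$

It outputs the following program, which depends only on $\mathcal F_s$: on argument $x$, search for $H\in\mathcal F_s$ all of whose members halt on $x$ with the same value, and return that value.

The number $t$ converges to the least $t$ with $\Pr K_t\ge2/3$. After that the finite families $\mathcal F_s$ decrease, so they stabilize at the family $\mathcal F$ defined with $K_t$ in place of $K_{t,s}$.

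On $K_t$ the hypothesis $M^\omega(f[t])$ is final. So the part of $K_t$ on which it is incorrect has probability less than $1/3$. Hence every $H\in\mathcal F$ contains a correct index, and the set of all correct values of $M^\omega(f[t])$ belongs to $\mathcal F$. The final program therefore computes $f$ outside a finite union of null sets.$\diamond$

Our main separation result shows that for graded measures there is no other collapse.

**Theorem 10.** *Let $\mu$ be a graded measure. For every real $p\in(0,2/3]$ there is a set $A_p\in EX_p^{\mu0}$ which belongs to $EX_q^{\mu0}$ for no $q>p$.*$\diamond$

*Proof.* We first define a set $U_\rho$ for each rational $\rho\in(0,2/3]$. Put

$$\alpha=\begin{cases}\rho,&\text{if }\rho\le1/2,\\ 2-1/\rho,&\text{if }\rho>1/2,\end{cases}$$

and write $\alpha=m/n$ in lowest terms. Then $1\le m\le n/2$. Let $c_\rho$ be a number coding $\rho$. If $f(0)=\langle c_\rho,e\rangle$, we say that $f$ *lists* the $n$ functions $x\mapsto\varphi_e(\langle a,x\rangle)$, $a=1,\ldots,n$.

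For $\rho\le1/2$, the set $U_\rho$ consists of all $f\in\mathcal R$ with $f(0)$ of this form for which at least $m$ listed functions are correct.

For $\rho>1/2$, it consists of all $f\in\mathcal R$ with $f(0)$ of this form which satisfy one of the following conditions:

- (i) all $n$ listed functions are correct for $f$;
- (ii) at least $m$ of them are correct for $f$, there is a largest $x>0$ with $f(x)\ge2$, and for this $x$ the index $f(x)-2$ is correct for $f$.

We define
$$A_p=\bigcup\{U_\rho\mid\rho\text{ is rational and }p\le\rho\le2/3\}.$$

A machine for $A_p$ reads $\rho$ from $f(0)$. If $\rho\le1/2$, it outputs an index of a uniformly chosen listed function and succeeds with probability at least $\rho$. If $\rho>1/2$, it does this with probability $\rho$. With probability $1-\rho$ it instead keeps outputting $f(x)-2$ for the largest $x>0$ with $f(x)\ge2$ seen so far. The success probability is at least $\rho$ in case (i), and at least $\rho\alpha+1-\rho=\rho$ in case (ii). Rational probabilities are obtained exactly from fair tosses by rejection sampling. Thus $A_p\in EX_p^{\mu0}$.

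For every $q>p$ there is a rational $\rho\in[p,2/3]$ with $\rho<q$. So it is enough to find, for any such $\rho$, any machine $M$ and any rational $\varepsilon>0$, a function

$$f\in U_\rho\quad\text{with}\quad\Pr G(M,f)\le\rho+2\varepsilon.\tag{4}$$

*The case $\rho\le1/2$.* For a parameter $e$, apply Lemma 8 with $k=0$ and with the one-element string $\sigma=(\langle c_\rho,e\rangle)$. By the Recursion theorem we can choose $e$ so that $\varphi_e(\langle a,x\rangle)=\psi_a(x)$ for all $a=1,\ldots,n$ and all $x$. The function given by the lemma then satisfies (4).

*The case $\rho>1/2$.* For a parameter $e$ we construct partial recursive functions $\chi_1,\ldots,\chi_n$. By the Recursion theorem we may assume that $\varphi_e(\langle a,x\rangle)=\chi_a(x)$. The construction keeps a string $\sigma$ and an event $T$, with $\Pr T>\rho$ at the beginning of each step. Initially $\sigma=(\langle c_\rho,e\rangle)$ and $T=\Omega$.

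<u>*Step* $k$, $k\ge0$.</u> Let $M_k$ be the machine which ignores its input, draws $\omega$ conditioned on $T$ (by rejection sampling of the finitely many relevant tosses), and then outputs $M^\omega(\sigma)$ forever. Apply Lemma 8 to $M_k,\sigma,k,m,n,\varepsilon$, obtaining $\psi_1,\ldots,\psi_n$. Run two processes in parallel.

1. Enumerate the graphs of the $\psi_a$, and put $\chi_a(x)=\psi_a(x)$ whenever $\chi_a(x)$ is still undefined.
2. Search for a finite $k$-extension $\tau$ of $\sigma$, not necessarily binary, with $\Pr(T\cap Ch(\sigma,\tau))>\varepsilon$.

If such a $\tau$ is found, stop both processes. Remove $Ch(\sigma,\tau)$ from $T$ and replace $\sigma$ by $\tau$. If now $\Pr T\le\rho$, *reset* $T$ to $\Omega$. Define $\chi_a(x)=0$ for all $a$ and all $x\le k$ at which it is still undefined, and go to step $k+1$.

<u>*End.*</u>

Suppose first that every step terminates. Each $\tau$ is a proper extension of the current $\sigma$, so the strings increase to some $f\in\mathcal R$. All $\chi_a$ are total. Step $k$ gives $f$ and the $\chi_a$ nonzero values only on a finite subset of $D_k$. By (G1) all these functions are $0$ outside a null set. Hence $f\in U_\rho$ by (i).

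Each step removes more than $\varepsilon$ of probability from $T$, so there are infinitely many resets. If $M^\omega$ converges on $f$, then $\omega$ is removed only finitely often, and so it lies in $T$ immediately before almost all resets. By (F), $\Pr G(M,f)\le\rho$.

Suppose now that step $k$ does not terminate, and consider the values of $\sigma$ and $T$ at this step. Each $\chi_a$ differs from the corresponding $\psi_a$ at only finitely many arguments. So Lemma 8 gives a binary $k$-extension $g\in\mathcal R$ of $\sigma$ such that at least $m$ of the $\chi_a$ are correct for $g$, and

$$\Pr\bigl(M^\omega(\sigma)\text{ is correct for }g\ \big|\ T\bigr)\le\alpha+\varepsilon .$$

Take an index $h$ of $g$ and a point $x\in D_k$ with $x\ge|\sigma|$. Let $f$ be obtained from $g$ by changing the value at $x$ to $h+2$. The same indices are correct for $f$ and for $g$. Since $g$ is binary beyond $\sigma$, we have $f\in U_\rho$ by (ii).

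The function $f$ is a $k$-extension of $\sigma$, and the search never succeeds. Therefore $\Pr(T\cap Ch(\sigma,f))\le\varepsilon$, and

$$\Pr G(M,f)\le(1-\Pr T)+\varepsilon+(\alpha+\varepsilon)\Pr T\le1-(1-\alpha)\rho+2\varepsilon=\rho+2\varepsilon.\tag{5}$$

This proves (4).$\diamond$

The remaining case of the classification is classical (see [10, 11]). For completeness we give the simulation, which follows Pitt's method. For the separation we use Smith's theorem [13]: for every $n\ge1$ there is a union of $n+1$ $EX$-identifiable sets which is not a union of $n$ sets identifiable in the limit with finitely many errors.

**Theorem 11.** *Let $\mu$ be a measure all of whose null sets are finite. Then $EX_p^{\mu0}=EX_q^{\mu0}$ if and only if $\lfloor1/p\rfloor=\lfloor1/q\rfloor$.*$\diamond$

*Proof.* Let $1/(n+1)<p\le1/n$. By Smith's theorem it suffices to show that $EX_p^{\mu0}$ consists exactly of the unions of $n$ members of $EX^{\mu0}$. Such a union is identified with probability $1/n$ by choosing one of the $n$ machines at random.

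Conversely, let $\Pr G(M,f)\ge p$. Let $L_{t,s}$ consist of those $\omega\notin Ch(f[t],f[s])$ for which the program $M^\omega(f[t])$ does not produce a wrong value within $s$ steps at any $x\in[t,s]$. The events $L_t=\bigcap_{s\ge t}L_{t,s}$ increase with $t$, and their union $L$ contains $G(M,f)$.

For $i=1,\ldots,n$, the $i$-th deterministic machine, on input $f[s]$, finds the least $t\le s$ with $\Pr L_{t,s}\ge i/(n+1)$. If there is none, it outputs $0$. Otherwise it outputs a program which runs all programs in $\{M^\omega(f[t])\mid\omega\in L_{t,s}\}$ in parallel and returns the first value obtained.

Consider the $i$ with $i/(n+1)<\Pr L\le(i+1)/(n+1)$. For this machine $t$ converges to the least $t$ with $\Pr L_t\ge i/(n+1)$. By compactness its finite set of programs stabilizes at $\{M^\omega(f[t])\mid\omega\in L_t\}$. None of these programs gives a wrong value at any $x\ge t$. One of them is correct for $f$, because $\Pr(L-L_t)\le1/(n+1)<p$. Hence the $i$-th machine identifies $f$.$\diamond$

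We can now state the complete classification.

**Theorem 12.** *Let $\mu$ be a regular measure and let $p,q\in(0,1]$.*

1. *If all null sets are finite, then $EX_p^{\mu0}=EX_q^{\mu0}$ if and only if $\lfloor1/p\rfloor=\lfloor1/q\rfloor$.*
2. *If there is an infinite null set, then $EX_p^{\mu0}=EX_q^{\mu0}$ if and only if $p=q$ or $p,q>2/3$.*

*The equivalence in part 2 holds for every graded measure, whether regular or not.*$\diamond$

*Proof.* Part 1 is Theorem 11. The rest follows from Proposition 6 and Theorems 9 and 10.$\diamond$

Some hypothesis on $\mu$ is needed in part 2. For example, let the null sets be those $X$ with $\sum_{x\in X}1/(x+1)<\infty$. Change the test in the definition of $L_{t,s}$ to require that this sum, taken over the $x\le s$ at which a wrong value appears within $s$ steps, is at most $t$. The simulation in Theorem 11 then goes through, although there are infinite null sets.

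Let us compare Theorem 12 with the three theorems that form the main result of [17].

1. Theorem 13 of [17] asserts that, for every measure, $EX_p^{\mu0}$ is constant on each interval $\bigl(\frac{n+1}{2n+1},\frac n{2n-1}\bigr]$. For graded measures this fails for every $n\ge2$. For instance, with errors of density zero, $U_{5/8}$ is identifiable with probability $5/8$ but not with probability $2/3$.

2. Theorem 14 of [17] asserts that the probabilities $1,2/3,3/5,\ldots$ give different classes for every computable measure with sets of arbitrarily small positive measure. For graded measures this conclusion is contained in our Theorem 10. In full generality it fails. Consider density on the algebra of eventually periodic sets. This measure is computable: guess by enumeration the first eventually periodic set consistent with the input, output its density, and also output $0$ and $1$ whenever the guess changes. It takes arbitrarily small positive values. But its null sets are finite, so $EX_{2/3}^{\mu0}=EX_1^{\mu0}$ by Theorem 11.

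3. Theorem 15 of [17] asserts Pitt's hierarchy for the remaining computable measures. Consider density on the algebra of sets of density $0$ or $1$. This measure is computable: if $d_t=|X\cap[0,t]|/(t+1)$, output $d_0,d_0^2,d_1,d_1^2,\ldots$. It takes only the values $0$ and $1$. But it is graded by Proposition 5, so its hierarchy is not Pitt's.

Pitt's theorem also says that a probabilistic machine can be replaced by a finite team of deterministic machines, at least one of which succeeds. For graded measures this fails at every probability below $1/2$, however large the team is. We use Lovász's theorem [9]: if $n\ge2m$ and the $m$-element subsets of $\{1,\ldots,n\}$ are coloured so that disjoint sets have different colours, then at least $n-2m+2$ colours are used.

**Theorem 13.** *Let $\mu$ be graded and $0<p<1/2$. Then the set $A_p\in EX_p^{\mu0}$ is not a finite union of members of $EX^{\mu0}$.*$\diamond$

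*Proof.* Suppose that every $f\in A_p$ is identified by one of $l$ deterministic machines. We may assume that $l$ is a power of $2$. Let $M$ choose one of them by its first $\log_2l$ tosses and use no further tosses. Then $\Pr G(M,f)\ge1/l$ for all $f\in A_p$.

The interval $[p,(p+1/2)/2]$ contains fractions in lowest terms with arbitrarily large denominators. Choose one, $\rho=m/n$, with $n-2m+2>l$. Apply Lemma 7 to all $m$-element subsets, with $k=0$, $\sigma=(\langle c_\rho,e\rangle)$ and $\theta+2r\eta<1/l$. By the Recursion theorem choose $e$ so that the listed functions are the $\psi_a$.

Alternative (A) would give $f\in U_\rho\subseteq A_p$ with $\Pr G(M,f)<1/l$. So (B) holds. Each $T_j$ is then a nonempty union of some of the $l$ events "the $i$-th machine is chosen". Colour $C_j$ by one such $i$. Disjoint sets receive different colours, which contradicts Lovász's theorem.$\diamond$

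Finally, the same constructions determine the hierarchy of finite identification.

**Theorem 14.** *Let $\mu$ be graded and $p,q\in(0,1]$. Then $FIN_p^{\mu0}=FIN_q^{\mu0}$ if and only if $p=q$ or $p,q>2/3$.*$\diamond$

*Proof.* Let $M$ succeed with probability greater than $2/3$. A deterministic machine waits until $M$ has produced its hypothesis with probability at least $2/3$. It forms the family of those sets of hypotheses produced so far which have total probability at least $1/3$, and outputs the voting program from the proof of Theorem 9. Incorrect hypotheses have total probability less than $1/3$, so this program is correct by the same argument.

For the separations it suffices to give, for each rational $\rho\in(0,2/3]$, a set in $FIN_\rho^{\mu0}$ which belongs to $FIN_q^{\mu0}$ for no $q>\rho$. For $\rho\le1/2$ the set $U_\rho$ serves, since the machine identifying it needs only one hypothesis.

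For $\rho>1/2$, let $U'_\rho$ consist of those $f\in U_\rho$ which have at most one $x>0$ with $f(x)\ge2$. On this set the machine from Theorem 10 again needs only one hypothesis.

Let $M$ be a machine producing at most one hypothesis, and let $\varepsilon>0$ be rational. We define listed functions $\chi_a$ using the Recursion theorem, as before. For $t=0,1,\ldots$ put $\chi_a(t)=0$ for all $a$, and test whether $M$ has produced its hypothesis with probability greater than $\rho$ on the string $\sigma$ consisting of $\langle c_\rho,e\rangle$ and $t$ zeros. If this never happens, then $\langle c_\rho,e\rangle,0,0,\ldots$ is a member of $U'_\rho$ on which $M$ succeeds with probability at most $\rho$.

Otherwise stop at the first such $\sigma$, and let $T$ be the event that the hypothesis has been produced. Run step $0$ of the construction in Theorem 10 with these $\sigma$ and $T$, omitting the search. Define $f$ as in the case of a nonterminating step. It belongs to $U'_\rho$. On $T$ the machine cannot change its hypothesis, so (5) bounds its success probability by $\rho+2\varepsilon$.$\diamond$

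## Conclusions

For regular measures we have determined the probability hierarchy of limit identification up to null sets on all of $(0,1]$. There are exactly two possibilities, and they are distinguished by the existence of an infinite null set. If there is one, every real number in $(0,2/3]$ is a threshold, both for $EX$ and for $FIN$ identification. The same holds for every measure whose null sets lie between the sets of uniform density zero and the sets of density zero.

Several questions remain. First, we have not classified all measures that are computable in the sense of [17]. Both of our hierarchies occur among them, and we do not know whether a third one does.

Second, Lemma 7 makes essential use of programs which stay undefined on the reserved blocks. It would be interesting to find the hierarchy when all hypotheses are required to be total. Our results do not exclude that the sequence $1,2/3,3/5,\ldots$ describes that variant above $1/2$.

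Finally, Theorem 13 does not cover $p\ge1/2$. For $1/2\le p\le2/3$ one can ask for the least size of a team, if there is one, that can replace every machine with success probability $p$.
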